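\documentclass[11pt, draftcls, onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\res}{\mathrm{t}}
\newcommand{\stab}{\mathrm{stab}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tensor Matched Subspace Detection under\\ Arbitrary Sampling Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
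\maketitle

\begin{abstract}
Testing whether a partially observed signal belongs to a tensor subspace has been analyzed when the observed entries are drawn at random. For an $r$-dimensional subspace of $\R^{n_1\times1\times n_3}$, Li, Liu and Sun proved that order $rn_3\log(rn_3)$ random entries suffice under incoherence assumptions, and their experiments suggest that slightly more than $rn_3$ are enough. In this paper, we determine when nearly $rn_3$ entries suffice for \emph{every} sampling pattern, including patterns chosen with knowledge of the subspace and the signal. First, for the discrete Fourier transform (DFT), we prove that if $\log n_3=O(n_1)$, then with high probability a uniformly random tensor subspace is well conditioned on all sets of at least $(r+\eps n_1)n_3$ entries at once. On each such set, the residual energy of a given departure from the subspace is within a constant factor of its observed energy. The sample size is optimal up to the value of $\eps$. Secondly, we prove that the condition $\log n_3=O(n_1)$ is necessary. When it fails, every tensor subspace contains a signal with almost all of its energy on a vanishing fraction of the entries. Finally, we show that the first result is false for the cosine-transform product, and we derive guarantees for detection with noiseless, noisy and corrupted data.
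\end{abstract}

\section{Introduction}

Deciding whether a signal belongs to a known subspace is a classical task in signal processing \cite{SF94}. Its version with missing entries \cite{BRN10} is a basic step in subspace clustering \cite{EBN11} and in adaptive matrix and tensor completion \cite{KS13}. Li, Liu and Sun \cite{LLS17} posed the problem in the transform-based tensor model \cite{KBHH13,KKA15}. There a signal is an $n_1\times1\times n_3$ array, and an $r$-dimensional tensor subspace has $rn_3$ degrees of freedom. They concluded that detection is possible from slightly more than $rn_3$ entries. Their theorem, however, needs order $rn_3\log(rn_3)$ entries drawn at random, independently of the subspace. Related results for tensor completion and regression also use random sampling \cite{ZA17,TL22}.

Three factors make a guarantee near $rn_3$ difficult: 1) real losses, such as failed sensors and outages, are structured and may depend on the signal, so one wants to cover all sampling patterns; 2) near the number of degrees of freedom, not even a constant factor in the sample size can be given away; 3) a random tensor subspace contains little randomness. The third factor is the main one. A single atypical frequency can spoil a pattern, and this has probability $e^{-O(n_1)}$, whereas there are $e^{\Theta(n_1n_3)}$ patterns. A union bound over patterns is therefore unavailable.

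For vectors, that is for $n_3=1$, subspaces that are well conditioned on all patterns correspond to the numerically erasure-robust frames of Fickus and Mixon \cite{FM12}. The closest earlier result is due to Wang \cite{Wang18}. He proved by a union bound that an unstructured Gaussian frame stays well conditioned whenever the number of surviving coefficients is at least $1+\eps$ times the dimension. For structured frames, erasures have been studied for filter banks that lose whole channels \cite{KDG02}, for group frames \cite{FJMP12} and for Gabor frames \cite{SS25}. Restricted isometry estimates for a random convolution lose logarithmic factors \cite{KMR14}. A theorem of Cherapanamjeri and Nelson \cite{CN22} implies good conditioning for $r=1$ when $n_1$ is at least of order $\log^5n_3$, with the Hadamard transform in place of the DFT. To our knowledge, it was not known whether any tensor subspaces with $r$ proportional to $n_1$ and $n_3\to\infty$ have Wang's property.

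In this paper, we determine exactly when they do. First, if $\log n_3=O(n_1)$, then with high probability a uniformly random tensor subspace supports stable detection from every set of $(r+\eps n_1)n_3$ entries (Theorem~\ref{theo:main}). Wang's lower bound corresponds to the case $n_3=1$. Secondly, if $(\log n_3)/n_1$ is unbounded, then no choice of tensor subspaces is stable against the loss of any fixed fraction of the entries (Theorem~\ref{theo:converse}). Finally, the cosine model of \cite{KKA15,LLS17} always has patterns of about $(r+n_1)n_3/2$ entries that miss a nonzero signal completely. This is a worst-case counterpart of the advantage of the DFT reported in the experiments of \cite{LLS17}.

The proof of Theorem~\ref{theo:main} replaces the union bound as follows. We first treat one fixed pattern, with probability only $1/2$. Gaussian concentration extends this to a large family of patterns, apart from a low-dimensional exceptional subspace for each. A pigeonhole argument attaches every bad signal to a pattern whose description length is proportional to the number of frequencies that the signal uses. The bad signals then form few small clusters, and a few additional random constraints at each frequency remove all of them.

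The remainder has five sections. Section~\ref{sec:model} fixes the model and the problem. Section~\ref{sec:main} states and proves the two theorems, and Section~\ref{sec:detection} applies them to detection. Section~\ref{sec:performance} discusses their strength and limits, and Section~\ref{sec:conclusion} concludes. The lemmas are proved in the Appendix.

\section{Notations and Problem Statement}
\label{sec:model}

\subsection{Notations}

We write $N=n_1n_3$, and in proofs we abbreviate $d=n_1$ and $n=n_3$. The third index runs over $\Z_n$, and $\mathrm{e}(t)=\exp(2\pi\mathrm{i}t/n)$. Let $\HH^r=\R^{r\times1\times n}$. Its elements are written in calligraphic letters in the statements of the main results and in lowercase letters elsewhere, and the middle index is omitted. For signals, $\|\cdot\|$ is the Euclidean (Frobenius) norm and $\|\cdot\|_p$ is the entrywise $\ell_p$-norm. For linear maps, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm and $^T$ is the adjoint.

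A \emph{pattern} is a set $\Omega\subset[n_1]\times\Z_{n_3}$ of positions. For a position $\omega$, the corresponding standard basis vector is $e_\omega$. The signal $y_\Omega=A_\Omega y$ agrees with $y$ on $\Omega$ and is zero elsewhere. Logarithms are natural unless a base is shown.

\subsection{Transform-based Tensor Model}

Except in Proposition~\ref{prop:dct}, the transform is the DFT. A tensor $\mathcal{G}\in\R^{q\times r\times n}$ then acts by the t-product \cite{KBHH13}, which is the linear map $G:\HH^r\to\HH^q$ given by
\begin{equation*}
(Gu)(i,j)=\sum_{s\in[r]}\sum_{l\in\Z_n}\mathcal{G}(i,s,l)\,u(s,j-l).
\end{equation*}

\textbf{Transform domain representation:}
The \emph{frequencies} are $k=0,\ldots,\lfloor n/2\rfloor$, so there are at most $n$ of them. Put $\F_k=\R$ if $2k=0$ in $\Z_n$ and $\F_k=\C$ otherwise, and let $\kappa_k=\dim_\R\F_k$. Sending $v\in\F_k^r$ to the signal $\sqrt{\kappa_k/n}\,\mathrm{Re}(v(s)\mathrm{e}(kj))$ identifies $\F_k^r$ isometrically with a subspace $\HH_k^r$ of $\HH^r$. These subspaces form an orthogonal decomposition of $\HH^r$. We write $\Pi_k$ for the projection onto $\HH^r_k$, and call $u_k=\Pi_ku$ the $k$-th \emph{component} of $u$. On the $k$-th component, $G$ acts as the matrix $G_k=\sum_l\mathcal{G}(:,:,l)\,\mathrm{e}(-kl)\in\F_k^{q\times r}$.

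\begin{definition}[Tensor subspace]
An $r$-dimensional tensor subspace of $\HH^{n_1}$ is a sum $\cS=\bigoplus_k\cS_k$, where each $\cS_k$ is an $r$-dimensional $\F_k$-subspace of $\F_k^{n_1}$. It is uniformly random if the $\cS_k$ are independent and uniformly distributed on their Grassmannians.
\end{definition}

Thus $\cS$ is the span, under the t-product, of $r$ orthonormal tensor columns, as in \cite{LLS17}. Its real dimension is $rn_3$.

\begin{definition}[Gaussian operator]
For $q,r\le d$, a $q\times r$ Gaussian operator is the t-product by $N^{-1/2}\gamma$, where $\gamma\in\R^{q\times r\times n}$ has independent standard normal entries.
\end{definition}

The blocks $G_k$ of a Gaussian operator are independent, and the real coordinates of their entries are independent $N(0,1/(\kappa_kd))$ variables. Hence the range of a $d\times r$ Gaussian operator is a uniformly random tensor subspace. We use four further properties.

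\begin{remark}\label{rem:gauss}
Let $G$ be a $q\times r$ Gaussian operator, let $\log n\le\Lambda d$, and put $B=3+\sqrt{2\Lambda+4}$.

(a) $\|G\|_F=\|\gamma\|/\sqrt d$, because each entry of $\gamma$ occurs $n$ times in the matrix of $G$.

(b) $\PP[\|G\|>B]\le e^{-2d}$. Indeed, the bound on the expected norm in Lemma~\ref{lem:conc}, applied to real and imaginary parts, gives $\E\|G_k\|\le2\sqrt2$. Concentration gives $\PP[\|G_k\|>B]\le e^{-(\Lambda+2)d}$, and we sum over $k$.

(c) For fixed $u$ and all $\lambda,\rho>0$,
\begin{equation}\label{eq:smallball}
\PP\big[\|Gu\|\le\rho\big]\le e^{\lambda d\rho^2}\prod_k\big(1+\lambda\|u_k\|^2\big)^{-q/2}.
\end{equation}
Indeed, $2d\|Gu\|^2\ge\sum_k\|u_k\|^2Y_k$ for independent $\chi^2_q$ variables $Y_k$. Apply Markov's inequality to $\exp(-\frac\lambda2\sum_k\|u_k\|^2Y_k)$.

(d) Let $G'$ and $H$ be independent Gaussian operators of sizes $d\times(r+q)$ and $q\times(r+q)$. Almost surely $\ker H$ is an $r$-dimensional tensor subspace. Choose, as a function of $H$, an isometric t-product $U:\HH^r\to\HH^{r+q}$ with range $\ker H$. By rotation invariance of the blocks, $G'U$ is a $d\times r$ Gaussian operator. So a $d\times r$ Gaussian operator can be studied as the restriction of $G'$ to $\ker H$.
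\end{remark}

\subsection{Problem Formulation}

A tensor subspace $\cS$ is known, and a signal $\cT$ is observed on a pattern $\Omega$. The hypotheses are
\begin{equation}\label{eq:hyp}
\mathcal{H}_0:\ \cT=\cX,\qquad\qquad \mathcal{H}_1:\ \cT=\cX+\cD,
\end{equation}
where $\cX\in\cS$ and the departure $\cD$ are unknown. When $\cS$ is random, $\cD$ is fixed in advance, while $\cX$ and $\Omega$ may depend on $\cS$, on $\cD$ and on each other. Some restriction on $\cD$ is needed, since otherwise it could agree on $\Omega$ with an element of $\cS$. Corollary~\ref{coro:energy} treats a class of alternatives that may depend on $\cS$.

Elementwise-sampling allows every pattern. Tubal-sampling allows the patterns $I\times\Z_{n_3}$ with $I\subset[n_1]$, so a guarantee for all patterns covers it as well.

\section{Energy Estimation and Main Theorems}
\label{sec:main}

\subsection{Energy Estimation}

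The residual energy of $\cT$ and its estimator \cite{BRN10,LLS17} are
\begin{equation*}
\res(\cT)=\min_{\cX\in\cS}\|\cT-\cX\|^2,\qquad
\res_\Omega(\cT)=\min_{\cX\in\cS}\|(\cT-\cX)_\Omega\|^2 .
\end{equation*}
The worst-case conditioning of the second least squares problem is measured by
\begin{equation*}
\stab_m(\cS)=\min\big\{\|\cX_\Omega\|:\ \cX\in\cS,\ \|\cX\|=1,\ |\Omega|\ge m\big\}.
\end{equation*}
For an integer $m$, this is zero if $m<rn_3$. If $rn_3\le m\le N$, take a unit signal in $\cS$ that vanishes at $rn_3-1$ positions, and add the $m-rn_3+1$ other positions where it is smallest. This shows that every $\cS$ satisfies
\begin{equation}\label{eq:trivial}
\stab_m(\cS)^2\le\frac{m-rn_3+1}{N-rn_3+1}.
\end{equation}
So when $r/n_1$ stays away from $1$, a dimension-free lower bound requires $m$ to exceed $rn_3$ by a fixed fraction of $N$. Without a quantitative requirement, $rn_3$ entries are enough.

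\begin{remark}\label{rem:generic}
A uniformly random $\cS$ has $\stab_{rn_3}(\cS)>0$ almost surely. This follows from an argument of Arsovski \cite{Ars11}. Regard the entries of $\gamma$ as indeterminates. In a square submatrix of $G$, none of them is repeated in a row or a column. If one occurs $t\ge1$ times, then the coefficient of its $t$-th power in the determinant is a nonzero multiple of the complementary minor. By induction, every minor is a nonzero polynomial.
\end{remark}

\subsection{Main Theorem with $\log n_3=O(n_1)$}

\begin{theorem}\label{theo:main}
For every $\eps\in(0,1)$ and $\Lambda\ge1$ there are $c>0$ and $d_0$ with the following property. Let $n_1\ge d_0$, $\log n_3\le\Lambda n_1$ and $1\le r\le(1-\eps)n_1$. Fix any $\cD\in\R^{n_1\times1\times n_3}$, and let $\cS$ be a uniformly random $r$-dimensional tensor subspace. Then, with probability at least $1-e^{-n_1}$,
\begin{equation}\label{eq:main}
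\|(\cD-\cX)_\Omega\|\ \ge\ c\,\big(\|\cX\|+\|\cD_\Omega\|\big)
\end{equation}
for all $\cX\in\cS$ and all patterns with $|\Omega|\ge m:=(r+\eps n_1)n_3$. In particular, on this event $\stab_m(\cS)\ge c$, and all such $\cX$ and $\Omega$ satisfy
\begin{equation}\label{eq:residual}
c^2\|\cD_\Omega\|^2\le\res_\Omega(\cX+\cD)\le\|\cD_\Omega\|^2 .
\end{equation}
\end{theorem}

The proof rests on three lemmas, which are proved in the Appendix. In all of them $\log n\le\Lambda d$, and ``$d$ large'' means that $d$ exceeds a number depending only on the named parameters.

The first lemma gives an approximate left inverse of the sampled operator whose rows have evenly spread norms. It is built from a Wick-ordered Neumann series. Ordinary Neumann series are used for dual certificates in \cite{CT10}.

\begin{lemma}\label{lem:inverse}
For $\eps,\rho\in(0,1)$ and $\Lambda\ge1$ there is $L$ such that the following holds for $d$ large. Fix $\Omega$ with $|\Omega|\ge(r+\eps d)n$, and let $G$ be a $d\times r$ Gaussian operator. With probability at least $1-e^{-d}$, there is a linear map $Z=A_\Omega Z:\HH^r\to\HH^d$ such that, for every frequency $k$,
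\begin{equation}\label{eq:inverse}
\|(I-G^TZ)\Pi_k\|_F^2\le\rho^2d,\qquad
\sum_\omega\|\Pi_kZ^Te_\omega\|^4\le\frac{L^4d^2}{N}.
\end{equation}
\end{lemma}

The second lemma shows that a random tensor subspace avoids a set whose projections onto all sets of frequencies are thin. It concerns a finite-dimensional normed space $\XX$ satisfying
\begin{equation}\label{eq:convex}
\tfrac12\big(\|v+w\|_\XX^2+\|v-w\|_\XX^2\big)\ge\|v\|_\XX^2+\tfrac13\|w\|_\XX^2\qquad(v,w\in\XX).
\end{equation}
The idea of using such uniform convexity to avoid a loss at each scale comes from generic chaining \cite{Tal14,GMPT08,vH18}.

\begin{lemma}\label{lem:escape}
For $\eps\in(0,1)$ and $\Lambda\ge1$ there is $\beta\in(0,1)$ such that the following holds for $d$ large and $\eps d/4\le q\le r\le d$. Let $\XX$ satisfy \eqref{eq:convex}, and let $\Phi:\XX\to\HH^r$ be a fixed linear map. Suppose that every set $K$ of frequencies satisfies
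\begin{equation}\label{eq:width}
\E\sup_{\|v\|_\XX\le1}\langle\Phi v,g_K\rangle\le\beta\sqrt{|K|d},
\end{equation}
where $g_K$ is a standard Gaussian vector in $\bigoplus_{k\in K}\HH^r_k$. Let $H$ be a $q\times r$ Gaussian operator. Then, with probability at least $1-3e^{-d}$, $\ker H$ contains no unit vector $\Phi v$ with $\|v\|_\XX\le1$.
\end{lemma}

Together they give stability for one pattern and all small deletions from it.

\begin{lemma}\label{lem:fixed}
For $\eps\in(0,1)$ and $\Lambda\ge1$ there are $\sigma,\theta\in(0,\eps)$ such that the following holds for $d$ large. Fix $\Omega$ with $|\Omega|\ge(r+\eps d)n$. With probability at least $1/2$, a $d\times r$ Gaussian operator $G$ satisfies
\begin{equation}\label{eq:fixed}
\|(Gu)_{\Omega\setminus E}\|\ge\sigma\|u\|\qquad\text{for all }u\in\HH^r\text{ and all }|E|\le\theta N .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{theo:main}]
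Steps 1 to 3 prove the following claim, and Step 4 deduces the theorem.

\emph{Claim.} There is $\eta\in(0,1)$, depending only on $\eps$ and $\Lambda$, such that the following holds for $d$ large. Let $\mathfrak{T}\subset\HH^d$ be a fixed set of at most $e^{2\Lambda d}$ signals. With probability at least $1-3e^{-2d}$, a $d\times r$ Gaussian operator $G$ satisfies $\|(Gu-\tau)_\Omega\|>\eta$ for all unit $u$, all $\tau\in\mathfrak{T}$ and all $|\Omega|\ge m$.

Put $q=\lfloor\eps d/2\rfloor\ge\eps d/4$ and $r'=r+q$. In Steps 1 to 3, $G$ and $H$ denote independent Gaussian operators of sizes $d\times r'$ and $q\times r'$. Call a unit vector $u\in\HH^{r'}$ \emph{bad} if $\|(Gu-\tau)_\Omega\|\le\eta$ for some $\tau\in\mathfrak{T}$ and some $|\Omega|\ge m$. By Remark~\ref{rem:gauss}(d), it suffices to show that $\ker H$ contains no bad vector. We argue on the event $\|G\|,\|H\|\le B$, whose complement has probability at most $2e^{-2d}$.

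The constants are chosen in the following order. Take $\sigma,\theta$ from Lemma~\ref{lem:fixed}, applied with $\eps/4$ in place of $\eps$. Put
\begin{equation*}
J=\Big\lceil\frac4\theta\Big\rceil,\qquad C_1=\frac{12(B+1)}{\sqrt\theta},\qquad
C_2=1+\frac{4C_1+2B}{\sigma},\qquad h=1+\frac{4(B^2C_2^2+7)}{\eps}.
\end{equation*}
Let $\delta_1=e^{-3\Lambda}/(2B+1)$, $\delta_{j+1}=\delta_j^{\,h}$ and $\eta=\delta_J$. Note that
\begin{equation}\label{eq:sum}
\sum_{j\le J}\sum_{M\ge1}\delta_j^{Md}\le4e^{-3d}.
\end{equation}
When $j$ is understood, we write $\delta=\delta_j$ and $\delta'=\delta_{j+1}$.

\emph{Step 1: sorting the bad vectors into classes.}
For a unit vector $u$, let $M_j(u)\ge1$ be the least integer $M$ such that $u$ is within distance $\delta_j$ of a vector with at most $M$ nonzero components. For each $j\le J$ and $M\ge1$, fix a $\delta$-net of the signals in $\HH^d$ that have norm at most $B$ and at most $M$ nonzero components. By the volume bound for nets, the number of pairs $(y^0,\tau)$ with $y^0$ in the net and $\tau\in\mathfrak{T}$ can be taken to be at most
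\begin{equation}\label{eq:pairs}
n^M\big((2B+1)/\delta\big)^{2Md}e^{2\Lambda d}\le\delta^{-5Md}.
\end{equation}
Each pair defines a deterministic pattern
\begin{equation*}
\Omega^0=\big\{\omega:\ |y^0(\omega)-\tau(\omega)|\le C_1\delta/(2\sqrt N)\big\}.
\end{equation*}
Keep only the pairs with $|\Omega^0|\ge(r'+\eps d/4)n$. The \emph{class} of $(j,M,y^0,\tau)$ consists of the unit vectors $u$ such that $M_j(u)=M$ and
\begin{equation}\label{eq:class}
\|(Gu-\tau)_{\Omega^0\setminus E}\|\le C_1\delta'\qquad\text{for some }|E|\le\theta N/2 .
\end{equation}

We show that every bad $u$ lies in a class. Take $\tau$ and $\Omega$ from the definition of a bad vector, and put $y=Gu-\tau$. The $J$ sets
\begin{equation*}
W_j=\big\{\omega:\ C_1\delta_{j+1}<\sqrt N|y(\omega)|\le C_1\delta_j\big\}
\end{equation*}
are disjoint, so one of them has $|W_j|\le\theta N/4$. Fix this $j$, and let $M=M_j(u)$. Keeping the $M$ largest components of $u$ and applying $G$ shows that some point $y^0$ of the net has $\|Gu-y^0\|\le(B+1)\delta$.

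Let $F$ be the set of positions where $|Gu-y^0|>C_1\delta/(4\sqrt N)$, and let $F'$ be the set of positions in $\Omega$ where $|y|>C_1\delta/(4\sqrt N)$. Since $\|y_\Omega\|\le\eta\le\delta$,
\begin{equation*}
|F|+|F'|\le\frac{16\big((B+1)^2+1\big)}{C_1^2}N\le\frac{\theta N}{4}.
\end{equation*}
We have $\Omega\setminus(F\cup F')\subset\Omega^0$, so $|\Omega^0|\ge(r'+\eps d/2)n-\eps N/4$, and the pair $(y^0,\tau)$ was kept. On $\Omega^0\setminus F$ we have $|y|\le C_1\delta/\sqrt N$. Hence $|y|\le C_1\delta'/\sqrt N$ on $\Omega^0\setminus(F\cup W_j)$, which gives \eqref{eq:class} with $E=F\cup W_j$.

\emph{Step 2: each class consists of few small clusters.}
Fix a class. The operators that satisfy \eqref{eq:fixed} for its pattern $\Omega^0$ form a closed set of probability at least $1/2$. By Lemma~\ref{lem:conc} and Remark~\ref{rem:gauss}(a), except with probability $\delta^{6Md}$ we can write
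\begin{equation*}
G=G^0+\Delta,\qquad\|\Delta\|_F^2\le12M\log(1/\delta),
\end{equation*}
with $G^0$ in that set. By \eqref{eq:sum} and \eqref{eq:pairs}, such a decomposition exists for every class, except with probability $4e^{-3d}$.

Let $V$ be the span of the right singular vectors of $\Delta$ with singular value above $\sigma/2$, and let $P_V$ be the projection onto it. Then $\dim V\le48\sigma^{-2}M\log(1/\delta)$. Note that this bound has no factor $d$. For $w\perp V$ and $|E|\le\theta N$, we have $\|(Gw)_{\Omega^0\setminus E}\|\ge\sigma\|w\|/2$. Thus every $w\in\HH^{r'}$ satisfies
\begin{equation*}
\|w\|\le\|P_Vw\|+\frac2\sigma\Big(\|(Gw)_{\Omega^0\setminus E}\|+B\|P_Vw\|\Big).
\end{equation*}
Apply this to the difference $w=u-\tilde u$ of two members of the class, with $E$ the union of their sets in \eqref{eq:class}. The offset $\tau$ cancels, so $\|(Gw)_{\Omega^0\setminus E}\|\le2C_1\delta'$. Therefore
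\begin{equation*}
\|P_V(u-\tilde u)\|\le\delta'\quad\Longrightarrow\quad\|u-\tilde u\|\le C_2\delta'.
\end{equation*}
The unit ball of $V$ is covered by $(5/\delta')^{\dim V}$ sets of diameter $\delta'$. This number is at most $\delta^{-Md}$ once $d\ge48\sigma^{-2}\log(5/\delta_{J+1})$. So the class splits into at most $\delta^{-Md}$ clusters of diameter at most $C_2\delta'$. Choose a representative from each nonempty cluster. For given $j$ and $M$ there are at most $\delta^{-6Md}$ representatives in all, and they depend on $G$ but not on $H$.

\emph{Step 3: the kernel of $H$ misses all clusters.}
Condition on $G$. Let $u$ be a representative with parameters $j$ and $M$, and let $b_1\ge b_2\ge\cdots$ be the norms of its components. If its cluster meets $\ker H$ and $\|H\|\le B$, then $\|Hu\|\le BC_2\delta'$. With $\lambda=M/\delta'^2$, we have
\begin{equation}\label{eq:logsum}
\sum_i\log(1+\lambda b_i^2)\ge M\log(1+\delta^2/\delta'^2).
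\end{equation}
If $b_M^2\ge\delta^2/M$, the first $M$ terms give this. Otherwise $b_i^2<\delta^2/M$ for all $i\ge M$, and concavity gives $\log(1+\lambda b_i^2)\ge(Mb_i^2/\delta^2)\log(1+\delta^2/\delta'^2)$ for these $i$. The minimality of $M=M_j(u)$ gives $\sum_{i\ge M}b_i^2>\delta^2$, and \eqref{eq:logsum} follows.

By \eqref{eq:smallball}, \eqref{eq:logsum}, the bound $\delta\le1/e$ and the choice of $h$,
\begin{equation*}
\PP\big[\|Hu\|\le BC_2\delta'\big]\le e^{B^2C_2^2Md}\,\delta^{(h-1)qM}\le\delta^{7Md}.
\end{equation*}
The sum over all representatives is at most $4e^{-3d}$. The total failure probability is at most $2e^{-2d}+8e^{-3d}\le3e^{-2d}$, which proves the claim.

\emph{Step 4: conclusion.}
Let $G$ again be a $d\times r$ Gaussian operator, with range $\cS$. Let $\mathfrak{T}$ consist of $0$ and the signals
\begin{equation*}
\frac{l\eta}{2\sqrt N\,|\cD(\omega)|}\,\cD,\qquad \cD(\omega)\ne0,\quad l\in\Z,\quad1\le l\le4B\sqrt N/\eta .
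\end{equation*}
Its size is at most $1+4BN^{3/2}/\eta\le e^{2\Lambda d}$ for $d$ large. With probability at least $1-4e^{-2d}\ge1-e^{-d}$, the conclusion of the claim holds and $\|G\|\le B$.

Let $u$ be a unit vector, let $\mu>0$ and $|\Omega|\ge m$, and put $a=\mu\|\cD_\Omega\|$. If $a\ge2B$, then $\|(\mu\cD-Gu)_\Omega\|\ge a/2\ge(1+a)/3$. If $a<2B$, then some $\tau\in\mathfrak{T}$ has $\|(\mu\cD-\tau)_\Omega\|\le\eta/2$. Indeed, take $\tau=0$ if $\cD_\Omega=0$. Otherwise let $\omega$ maximize $|\cD(\omega)|$ over $\Omega$, and round $\mu$ down to a multiple of $\eta/(2\sqrt N|\cD(\omega)|)$. The claim then gives $\|(\mu\cD-Gu)_\Omega\|\ge\eta/2$. In both cases
\begin{equation*}
\|(\mu\cD-Gu)_\Omega\|\ge\frac{\eta}{2+4B}\big(1+\mu\|\cD_\Omega\|\big).
\end{equation*}
Every nonzero $\cX\in\cS$ has the form $Gu/\mu$, and then $\|\cX\|\le B/\mu$. Dividing by $\mu$ gives \eqref{eq:main} with $c=\eta/(2B+4B^2)$. The case $\cX=0$ is trivial. Replacing $\cX$ by $t\cX$ and letting $t\to\infty$ gives $\stab_m(\cS)\ge c$. Finally, \eqref{eq:residual} follows from $\res_\Omega(\cX+\cD)=\res_\Omega(\cD)$.
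\end{proof}

\subsection{Main Theorem with $\log n_3\gg n_1$}

The restriction on $n_3$ cannot be avoided by designing the subspace.

\begin{theorem}\label{theo:converse}
There is an absolute constant $C$ with the following property. Let $n_3\ge2$ and $\theta\in(0,1)$, and let $\cS\subset\R^{n_1\times1\times n_3}$ be any tensor subspace of dimension $r\ge1$. Then there are a nonzero $\cX\in\cS$ and a pattern with $|\Omega|\ge(1-\theta)N$ such that
\begin{equation}\label{eq:converse}
\|\cX_\Omega\|\le\frac{C}{\sqrt\theta}\Big(\frac{n_1}{\log n_3}\Big)^{1/20}\|\cX\| .
\end{equation}
\end{theorem}

We need a version of Szemer\'edi's cube lemma \cite{Sze69}, which is proved in the Appendix. Additive structure in a large set of frequencies is a known source of concentrated scalar functions; compare Bourgain's lower bound for the Walsh system, discussed in \cite{GMPT08}.

\begin{lemma}\label{lem:cube}
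Let $s\ge1$ be an integer with $\log_2n\ge10s2^sd$, and let $Q\subset\Z_n$ have at least $2^{-6sd}n$ elements. Then there are $k_0,a_1,\ldots,a_s\in\Z_n$ such that $k_0+\sum_{t\in I}a_t\in Q$ for every $I\subset[s]$, and $\sum_tm_ta_t\ne0$ for every nonzero $(m_t)\in\{-2,\ldots,2\}^s$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{theo:converse}]
If $\log_2n<20d$, then \eqref{eq:converse} is trivial for large $C$. Otherwise let $s\ge1$ be the largest integer with $10s2^sd\le\log_2n$.

For every $k\in\Z_n$, choose a unit vector $v_k\in\C^d$ such that the signal $v_k(i)\mathrm{e}(kj)$ lies in $\cS+\mathrm{i}\cS$. The unit sphere of $\C^d$ has a $2^{-s}$-net with at most $(3\cdot2^s)^{2d}\le2^{6sd}$ points. So there are a unit vector $v$ and a set $Q$ of at least $2^{-6sd}n$ indices with $\|v_k-v\|\le2^{-s}$ for $k\in Q$. Apply Lemma~\ref{lem:cube}. The $2^s$ indices $k_I=k_0+\sum_{t\in I}a_t$ are distinct, so
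\begin{equation*}
y(i,j)=(2^sn)^{-1/2}\sum_{I\subset[s]}v_{k_I}(i)\,\mathrm{e}(k_Ij)
\end{equation*}
is a unit vector in $\cS+\mathrm{i}\cS$. It is within distance $2^{-s}$ of the signal $n^{-1/2}v(i)f(j)$, where
\begin{equation*}
f(j)=2^{-s/2}\mathrm{e}(k_0j)\prod_{t=1}^s\big(1+\mathrm{e}(a_tj)\big),\qquad
|f(j)|=\prod_{t=1}^s\sqrt{1+\cos(2\pi a_tj/n)} .
\end{equation*}

For $|x|\le1$ we have $\sqrt{1+x}\le1+x/2-x^2/12$, because the right side is positive and its square is $1+x+x^2(1-x)/12+x^4/144$. With $x=\cos\phi$, the right side is a trigonometric polynomial of degree two with constant term $23/24$. Multiply these bounds and average over $j$. By the last property in Lemma~\ref{lem:cube}, only the product of the constant terms survives, so
\begin{equation*}
\frac1n\sum_j|f(j)|\le\mu:=(23/24)^s .
\end{equation*}
Let $\Omega$ consist of all $(i,j)$ with $|f(j)|\le\mu/\theta$. Markov's inequality gives $|\Omega|\ge(1-\theta)N$. On $\Omega$ we have $|f|^2\le(\mu/\theta)|f|$, and hence $\|y_\Omega\|\le\mu/\sqrt\theta+2^{-s}\le2\mu/\sqrt\theta$.

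The real and imaginary parts of $y$ lie in $\cS$, and one of them, which we call $\cX$, has norm at least $1/\sqrt2$. Thus $\|\cX_\Omega\|\le3\mu\theta^{-1/2}\|\cX\|$. Finally $\mu\le2^{-0.06s}$, while the maximality of $s$ gives $(\log_2n)/d<10(s+1)2^{s+1}=O(2^{1.2s})$. This proves \eqref{eq:converse}.
\end{proof}

\subsection{Main Results with DFT and DCT}

For the DFT, the two theorems combine into a characterization.

\begin{corollary}\label{coro:iff}
Fix $\eps\in(0,1/2)$ and any family of triples $(n_1,r,n_3)$ with $1\le r\le(1-2\eps)n_1$. One can choose an $r$-dimensional tensor subspace $\cS$ for each triple so that $\stab_{(r+\eps n_1)n_3}(\cS)$ is bounded away from zero if and only if $(\log n_3)/n_1$ is bounded on the family.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{theo:converse} with $\theta=\eps$. For sufficiency, Theorem~\ref{theo:main} covers all but finitely many triples, and Remark~\ref{rem:generic} covers the others.
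\end{proof}

The same dichotomy holds for estimating the residual energy uniformly over a tensor subspace of alternatives.

\begin{corollary}\label{coro:energy}
(a) Let $\widetilde\cS$ be uniformly random of dimension $\tilde r$, where $(n_1,\tilde r,n_3)$ satisfies the assumptions of Theorem~\ref{theo:main}. With probability at least $1-e^{-n_1}$, the residual energies with respect to every tensor subspace $\cS\subset\widetilde\cS$ satisfy
\begin{equation*}
c^2\,\res(\cT)\le\res_\Omega(\cT)\le\res(\cT)\qquad\text{for all }\cT\in\widetilde\cS\text{ and all }|\Omega|\ge(\tilde r+\eps n_1)n_3 .
\end{equation*}

(b) For $n_3\ge2$, any tensor subspaces $\cS\subsetneq\widetilde\cS$ and any $\theta\in(0,1)$, there are $\cT\in\widetilde\cS$ and $|\Omega|\ge(1-\theta)N$ with $\res(\cT)=1$ and $\res_\Omega(\cT)\le C^2\theta^{-1}(n_1/\log n_3)^{1/10}$.
\end{corollary}

\begin{proof}
For (a), apply the stability bound for $\widetilde\cS$ to $\cT-\cX$, where $\cX\in\cS$. For (b), apply Theorem~\ref{theo:converse} to the orthogonal complement of $\cS$ in $\widetilde\cS$, which is a tensor subspace.
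\end{proof}

The discrete cosine transform (DCT) model of \cite{KKA15,LLS17} transforms each tube by $M_{\mathrm{DCT}}=W^{-1}C_{n_3}(I+Z_{n_3})$. Here $C_{n_3}$ is the orthogonal DCT matrix, whose first row is constant, $W$ is diagonal and invertible, and $Z_{n_3}$ has ones on the superdiagonal and zeros elsewhere. An $r$-dimensional tensor subspace prescribes an $r$-dimensional subspace of $\R^{n_1}$ for each transformed slice.

\begin{proposition}\label{prop:dct}
In the DCT model, every $r$-dimensional tensor subspace contains a nonzero signal with at least $(r-1)n_3+(n_1-r+1)\lfloor n_3/2\rfloor$ zero entries.
\end{proposition}

\begin{proof}
Let $w=(\ldots,1,0,1)\in\R^{n_3}$ be the alternating vector whose last entry is $1$. Then $(I+Z_{n_3})w$ is the all-ones vector, so $M_{\mathrm{DCT}}w$ is supported on the first coordinate. The subspace prescribed for the first slice contains some $v\ne0$ with at least $r-1$ zeros. The signal $v(i)w(j)$ has the stated property.
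\end{proof}

\section{Matched Subspace Detection}
\label{sec:detection}

We now return to the test \eqref{eq:hyp}. Throughout this section, $\cS$ belongs to the event of Theorem~\ref{theo:main} and $|\Omega|\ge(r+\eps n_1)n_3$.

\subsection{Detection with Noiseless Data}

Decide $\mathcal{H}_1$ when $\res_\Omega(\cT)>0$. There are no false alarms. By \eqref{eq:residual}, the test detects $\cD$ on every pattern with $\cD_\Omega\ne0$, with margin $c^2\|\cD_\Omega\|^2$. If $\cD_\Omega=0$, the two hypotheses produce the same data. No incoherence of $\cD$ is assumed.

\subsection{Detection with Noisy Data}

\subsubsection{Gaussian noise}
Suppose that we observe $\cW=\cT_\Omega+\mathcal{N}_\Omega$, where $\mathcal{N}$ has independent standard normal entries and is independent of $(\cS,\cX,\Omega)$. Since $A_\Omega\cS$ has dimension exactly $rn_3$, the statistic $\res_\Omega(\cW)$ is noncentral chi-squared with $\nu=|\Omega|-rn_3$ degrees of freedom. Its noncentrality $\lambda^2$ is zero under $\mathcal{H}_0$ and at least $c^2\|\cD_\Omega\|^2$ under $\mathcal{H}_1$.

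For such a variable $Y$ and any $x>0$, each of the events
\begin{equation*}
Y\ge\nu+\lambda^2+2\sqrt{(\nu+2\lambda^2)x}+2x,\qquad Y\le\nu+\lambda^2-2\sqrt{(\nu+2\lambda^2)x}
\end{equation*}
has probability at most $e^{-x}$ \cite[Lemma 8.1]{Bir01}. Also $2\sqrt{2\lambda^2x}\le\lambda^2/2+4x$. So the threshold $\nu+2\sqrt{\nu x}+2x$ gives false alarm probability $P_{FA}\le e^{-x}$, and it gives detection probability $P_D\ge1-e^{-x}$ whenever
\begin{equation*}
c^2\|\cD_\Omega\|^2\ge8\sqrt{\nu x}+12x .
\end{equation*}

\subsubsection{Corrupted entries}
Suppose instead that the noise is arbitrary with norm at most $\xi$, and that in addition up to $s$ observed entries are replaced by arbitrary values. Assume $|\Omega|-2s\ge(r+\eps n_1)n_3$. Use as statistic the minimum of $\res_{\Omega'}(\cW)^{1/2}$ over all $\Omega'\subset\Omega$ that omit at most $s$ positions.

Under $\mathcal{H}_0$, the statistic is at most $\xi$. Under $\mathcal{H}_1$, removing the corrupted positions from any $\Omega'$ leaves a set $\Omega''$ to which \eqref{eq:residual} applies, so $\res_{\Omega'}(\cW)^{1/2}\ge c\|\cD_{\Omega''}\|-\xi$. The test with threshold $\xi$ therefore makes no error if $\cD_\Omega$ keeps norm above $2\xi/c$ after the deletion of any $2s$ entries. We do not claim that this statistic can be computed efficiently.

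\section{Performance Evaluation}
\label{sec:performance}

The evaluation here is analytical, and no simulations are reported. The elementwise theorem of \cite{LLS17} requires $\frac83\mu rn_3\log(2rn_3/\delta)$ random samples, where $\mu\ge1$ is the coherence and $4\delta$ is the failure probability. This exceeds the total number of entries once $r\ge n_1/\log(2rn_3)$. Theorem~\ref{theo:main} applies for every ratio $r/n_1<1$, at any sampling rate above that ratio, and to all patterns. It concerns typical subspaces, as it must, because an incoherent subspace can contain a sparse signal. For $r$ much smaller than $n_1/\log(rn_3)$, random patterns need fewer entries than ours, and \eqref{eq:trivial} shows that the extra $\eps N$ entries cannot be avoided in a dimension-free worst-case bound.

The bound $\stab_m(\cS)\ge c$ also controls computation. For every admissible pattern, conjugate gradients solves the least squares problem defining $\res_\Omega$ to relative accuracy $\xi$ in $O(c^{-1}\log(1/\xi))$ iterations. Each iteration costs $O(N(r+\log n_3))$ operations, which is $O(N\log N)$ when $n_1$ is of order $\log n_3$.

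The constants $c$ and $d_0$ produced by the proof depend very poorly on $\eps$ and $\Lambda$. The theorem identifies the threshold, but gives no useful numerical bound at sizes such as $n_1=n_3=50$. We have not tried to optimize the exponent $1/20$ in Theorem~\ref{theo:converse}.

\section{Conclusion}
\label{sec:conclusion}

We have determined when tensor matched subspace detection is stable under arbitrary sampling patterns. With the DFT and $\log n_3=O(n_1)$, a typical tensor subspace needs only $(r+\eps n_1)n_3$ entries, wherever they are placed. This is the same threshold as for an unstructured subspace of the same real dimension. When $(\log n_3)/n_1$ is unbounded, no tensor subspaces are uniformly stable against the loss of a fixed fraction of the entries. In the DCT model, the threshold cannot be attained. The correct dependence of the stability constant on $\eps$ and $(\log n_3)/n_1$ remains open.

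\appendix[Proof of Lemmas]

We use the following four standard results. In them, $\gamma=(\gamma_a)$ is a finite-dimensional standard Gaussian vector.

\begin{lemma}[Gaussian concentration \cite{LT91,Ver18}]\label{lem:conc}
If a closed set has Gaussian measure at least $1/2$, then $\gamma$ is farther than $t$ from it with probability at most $e^{-t^2/2}$. If $f$ is $1$-Lipschitz, then $f(\gamma)$ exceeds its mean by more than $t$ with probability at most $e^{-t^2/2}$, and the same holds for its median. A real $q\times r$ standard Gaussian matrix has expected spectral norm at most $\sqrt q+\sqrt r$.
\end{lemma}

\begin{lemma}[Sudakov's inequality \cite{LT91}]\label{lem:sudakov}
A bounded set $T$ in a Euclidean space has a $t$-net with at most $\exp(C_0w^2/t^2)$ points, where $w=\E\sup_{x\in T}\langle x,\gamma\rangle$ and $C_0$ is an absolute constant.
\end{lemma}

\begin{lemma}[Uniform convexity \cite{BCL94}]\label{lem:bcl}
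For $1<p\le2$, we have $\frac12(\|v+w\|_p^2+\|v-w\|_p^2)\ge\|v\|_p^2+(p-1)\|w\|_p^2$.
\end{lemma}

\begin{lemma}[Wiener chaos \cite{Jan97}]\label{lem:chaos}
Let the $t$-th chaos be the span of the products of Hermite polynomials in $\gamma$ of total degree $t$. The derivative $\partial_a$ maps the $t$-th chaos to the $(t-1)$-th, and its $L^2$-adjoint $\partial_a^*=\gamma_a-\partial_a$ maps it to the $(t+1)$-th. We have $\partial_a\partial_b^*-\partial_b^*\partial_a=\mathbf{1}_{a=b}$, and $\sum_a\E(\partial_af)^2=t\,\E f^2$ on the $t$-th chaos. Every polynomial $f$ of degree at most $t$ satisfies $\E f^4\le9^t(\E f^2)^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:inverse}]
Put $p=|\Omega|/N\ge r/d+\eps$ and $\rho_0=\rho/5$. Write
\begin{equation*}
X=p^{-1/2}A_\Omega G=\sum_a\gamma_aS_a .
\end{equation*}
For $a=(i,s,l)$, the entry $(S_au)(i',j)$ equals $(pN)^{-1/2}u(s,j-l)$ if $i'=i$ and $(i,j)\in\Omega$, and is zero otherwise. Direct summation gives
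\begin{equation}\label{eq:second}
\sum_a(S_au)(\omega)^2=\frac{\|u\|^2}{pN}\mathbf{1}_{\omega\in\Omega},\qquad
\sum_a\|S_au\|^2=\|u\|^2,\qquad
\sum_a\|S_a^Ty\|^2=\frac{r}{pd}\|y_\Omega\|^2 .
\end{equation}
Note that $r/(pd)\le1-\eps$. This is where the sample size enters.

Let $(w_a)$ be a family in $\HH^r$. The inner product $\langle S_aw_b,S_bw_a\rangle$ vanishes unless $a$ and $b$ have the same first index. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cross}
\begin{split}
\Big|\sum_{a,b}\langle S_aw_b,S_bw_a\rangle\Big|
&\le\frac1{pN}\sum_{i,s,s',l,l',j}\big|w_{(i,s',l')}(s,j-l)\big|\,\big|w_{(i,s,l)}(s',j-l')\big|\\
&\le\frac{n}{pN}\sum_a\|w_a\|^2\le\frac1{\eps d}\sum_a\|w_a\|^2 .
\end{split}
\end{equation}
The same final bound holds for the $S_a^T$ and a family in $\HH^d$. In that case the second indices must agree, and the summands are at most $|w_{(i',s,l')}(i,j+l)|\,|w_{(i,s,l)}(i',j+l')|$.

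\emph{Step 1: inverting one vector.}
On vector-valued polynomials in $\gamma$, with the norm $\|f\|_{L^2}=(\E\|f\|^2)^{1/2}$, define
\begin{equation*}
\mathsf{C}f=\sum_aS_a\partial_a^*f,\qquad\mathsf{D}f=\sum_aS_a^T\partial_a^*f .
\end{equation*}
Since $\gamma_a=\partial_a^*+\partial_a$, multiplication by $X^T$ equals $\mathsf{D}+\mathsf{C}^*$, where $\mathsf{C}^*=\sum_aS_a^T\partial_a$ is the adjoint of $\mathsf{C}$. For any matrices $R_a$, the commutation rule in Lemma~\ref{lem:chaos} gives
\begin{equation}\label{eq:wick}
\E\Big\|\sum_aR_a\partial_a^*f\Big\|^2=\sum_a\E\|R_af\|^2+\sum_{a,b}\E\langle R_a\partial_bf,R_b\partial_af\rangle .
\end{equation}
Choose an integer $t_0$ with $(1-\eps/2)^{t_0/2}\le\rho_0/2$, and put $\chi=2t_0/(\eps d)$. The operator $\mathsf{C}^*\mathsf{C}$ is self-adjoint and preserves each chaos. So \eqref{eq:second}, \eqref{eq:cross} and \eqref{eq:wick} show that, on each chaos of order at most $2t_0$,
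\begin{equation*}
\|\mathsf{C}^*\mathsf{C}-I\|\le\chi,\qquad\|\mathsf{D}\|^2\le1-\eps+\chi .
\end{equation*}
For $d$ large, $(1+\chi)(1-\eps+\chi)\le1-\eps/2$ and $t_0\chi\le\rho_0/2$.

Given a fixed unit vector $u\in\HH^r$, define
\begin{equation*}
f_0=u,\qquad f_{t+1}=-\mathsf{D}\mathsf{C}f_t,\qquad z_u=p^{-1/2}\sum_{t<t_0}\mathsf{C}f_t .
\end{equation*}
Then $f_t$ lies in the $2t$-th chaos, and $\|f_t\|_{L^2}^2\le(1-\eps/2)^t$ for $t\le t_0$. The random signal $z_u$ is supported on $\Omega$, and the following sum telescopes:
\begin{equation*}
G^Tz_u=\sum_{t<t_0}(\mathsf{D}+\mathsf{C}^*)\mathsf{C}f_t=u-f_{t_0}+\sum_{t<t_0}(\mathsf{C}^*\mathsf{C}-I)f_t .
\end{equation*}
Hence $\E\|G^Tz_u-u\|^2\le\rho_0^2$.

Next apply \eqref{eq:wick} with $R_a$ equal to row $\omega$ of $S_a$. The last sum there is at most $\sum_{a,b}\E(R_a\partial_bf)^2$, so \eqref{eq:second} gives $\E(\mathsf{C}f_t)(\omega)^2\le(1+2t)/(pN)$. Thus $\E z_u(\omega)^2\le2t_0^3/(\eps^2N)$. Since $z_u$ has degree less than $2t_0$, Lemma~\ref{lem:chaos} gives $\E z_u(\omega)^4\le L_0^4/N^2$, where $L_0$ depends only on $\eps$ and $\rho$. Put $L=2L_0$.

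\emph{Step 2: inverting all frequencies.}
Fix $k$. Let $\mathfrak{Z}_k$ be the deterministic compact set of maps $Y=A_\Omega Y\Pi_k$ with
\begin{equation*}
\|Y\|\le L/\rho_0,\qquad\sum_\omega\|Y^Te_\omega\|^4\le L^4d^2/N,
\end{equation*}
and let $\Psi_k(G)=\min_{Y\in\mathfrak{Z}_k}\|\Pi_k-G^TY\|_F$. We first bound the median of $\Psi_k$.

Take an orthonormal basis of $\HH^r_k$, which has at most $2d$ elements, and define $Y=Y\Pi_k$ by $Yu=z_u$ on this basis. By Step 1, $\E\|\Pi_k-G^TY\|_F^2\le2d\rho_0^2$ and $\E\sum_\omega\|Y^Te_\omega\|^4\le4d^2L_0^4/N$. By Markov's inequality, with probability at least $1/2$ we have both
\begin{equation*}
\|\Pi_k-G^TY\|_F^2\le8d\rho_0^2,\qquad\sum_\omega\|Y^Te_\omega\|^4\le L^4d^2/N .
\end{equation*}
The second bound implies $\|Y\|_F^2\le L^2d$. So the projection $P$ onto the right singular vectors of $Y$ with singular value above $L/\rho_0$ has rank at most $\rho_0^2d$. Now $Y(I-P)\in\mathfrak{Z}_k$, and
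\begin{equation*}
\|\Pi_k-G^TY(I-P)\|_F\le\|(\Pi_k-G^TY)(I-P)\|_F+\|P\|_F\le4\rho_0\sqrt d .
\end{equation*}
Thus $\Psi_k\le4\rho_0\sqrt d$ with probability at least $1/2$.

By Remark~\ref{rem:gauss}(a), $\Psi_k$ is Lipschitz in $\gamma$ with constant $L/(\rho_0\sqrt d)$. Lemma~\ref{lem:conc} gives
\begin{equation*}
\PP\big[\Psi_k>5\rho_0\sqrt d\big]\le\exp\big(-\rho_0^4d^2/(2L^2)\big)\le e^{-(\Lambda+1)d}
\end{equation*}
for $d$ large. Take a union bound over $k$, and let $Z$ be the sum of minimizers for the different frequencies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:escape}]
Choose an integer $s$ with $3\cdot2^{-s}\le\eps/16$. Then choose $\zeta>0$ so small that
\begin{equation}\label{eq:zeta}
\zeta\le e^{-2\Lambda-4},\qquad e^{2\Lambda+4}(10B)^{\eps/8}\zeta^{\eps/16}\le e^{-1}.
\end{equation}
Finally choose $\beta\in(0,1)$ with $128C_0s\beta^2\le\zeta^2$.

\emph{Step 1: a finite family of points of $\XX$.}
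For each frequency and each integer $0\le i\le\log_2(2\sqrt n)$, take a $\zeta2^{-i-1}$-net of the shell $\{x\in\HH_k^r:2^{-i-1}\le\|x\|\le2^{-i}\}$, consisting of points of the shell. The union $\mathfrak{Q}$ of these nets has at most $2n^2(5/\zeta)^{2d}\le\zeta^{-3d}$ points. Every $x\in\HH_k^r$ with $1/(2\sqrt n)\le\|x\|\le1$ has an \emph{approximant} $\tilde x\in\mathfrak{Q}\cap\HH^r_k$ with $\|x-\tilde x\|\le\zeta\|\tilde x\|$.

For $Q\subset\mathfrak{Q}$, consider the closed convex set
\begin{equation*}
F(Q)=\big\{v\in\XX:\ \|\Pi_k\Phi v-\tilde x\|\le\zeta\|\tilde x\|\ \text{ for all }k\text{ and all }\tilde x\in Q\cap\HH_k^r\big\}.
\end{equation*}
When it is nonempty, let $v(Q)$ be its point of least norm. Suppose $Q\subset Q'$ and $F(Q')\ne\emptyset$. The midpoint of $v(Q)$ and $v(Q')$ lies in $F(Q)$, so its norm is at least $\|v(Q)\|_\XX$. By \eqref{eq:convex},
\begin{equation}\label{eq:increment}
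\|v(Q')-v(Q)\|_\XX^2\le6\big(\|v(Q')\|_\XX^2-\|v(Q)\|_\XX^2\big).
\end{equation}

\emph{Step 2: selecting a scale.}
Let $u=\Phi v$ be a unit vector with $\|v\|_\XX\le1$. Let $b_1\ge\cdots\ge b_\nu$ be the norms of those components of $u$ whose norm is at least $1/(2\sqrt n)$. Then $\sum_ib_i^2\ge3/4$. For $\ell\ge0$ with $2^\ell\le\nu$, let $Q_\ell$ consist of the approximants of the $2^\ell$ largest components, and put $v_\ell=v(Q_\ell)$. For $\ell<0$, put $v_\ell=v(\emptyset)=0$. All the sets $F(Q_\ell)$ contain $v$, so $\|v_\ell\|_\XX\le1$. Summing over $\ell\ge0$, we get from \eqref{eq:increment} and the monotonicity of $b_i$ that
\begin{equation*}
\sum_\ell\|v_\ell-v_{\ell-s}\|_\XX^2\le6s,\qquad\sum_\ell2^\ell b_{2^\ell}^2\ge\frac34 .
\end{equation*}
Hence there is $\ell$ such that, with $M=2^\ell$ and $b=b_M$,
\begin{equation}\label{eq:scale}
\|v_\ell-v_{\ell-s}\|_\XX^2\le8sMb^2 .
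\end{equation}

\emph{Step 3: approximation at that scale.}
Let $K$ be the set of frequencies of the $M$ largest components, and put $\Pi_K=\sum_{k\in K}\Pi_k$. Let $\tilde b\in[b,2b)$ be a power of two. Consider the image under $\Pi_K\Phi$ of the ball of radius $\tilde b\sqrt{8sM}$ in $\XX$. By \eqref{eq:width} and Lemma~\ref{lem:sudakov}, it has a net of radius $\zeta\tilde b\sqrt M/4$ with at most
\begin{equation*}
\exp\big(128C_0s\beta^2\zeta^{-2}Md\big)\le e^{Md}
\end{equation*}
points. Fix one such net for each pair $(K,\tilde b)$. By \eqref{eq:scale}, there is a vector $u^\sharp$, equal to $\Pi_K\Phi v_{\ell-s}$ plus a point of this net, with $\|\Pi_K\Phi v_\ell-u^\sharp\|\le\zeta b\sqrt M/2$.

For given $M$, the vector $u^\sharp$ is determined by $K$, $\tilde b$, the point of the net and $v_{\ell-s}$. It therefore belongs to a family that does not depend on $u$ or $H$ and has size at most
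\begin{equation}\label{eq:family}
n^M\cdot2n\cdot e^{Md}\cdot|\mathfrak{Q}|^{M/2^s}\le e^{(2\Lambda+2)Md}\,\zeta^{-\eps Md/16}.
\end{equation}
At least $M/2$ of the frequencies $k\in K$ satisfy $\|\Pi_k\Phi v_\ell-u_k^\sharp\|\le\zeta b\le\zeta\|u_k\|$. Both $u_k$ and $\Pi_k\Phi v_\ell$ are within $\zeta\|\tilde u_k\|\le2\zeta\|u_k\|$ of the approximant $\tilde u_k$. Since $\zeta\le1/10$, these frequencies satisfy $u_k^\sharp\ne0$ and
\begin{equation*}
\|u_k-u_k^\sharp\|\le5\zeta\|u_k\|\le10\zeta\|u_k^\sharp\| .
\end{equation*}

\emph{Step 4: the union bound.}
If $Hu=0$ and $\|H\|\le B$, then at least $M/2$ nonzero components of $u^\sharp$ satisfy $\|Hu_k^\sharp\|\le10B\zeta\|u_k^\sharp\|$. For a fixed $u^\sharp$, these events are independent over $k$. By \eqref{eq:smallball}, applied to the unit vector in the direction of $u_k^\sharp$ with $\lambda=(10B\zeta)^{-2}$, each has probability at most $e^d(10B\zeta)^{\eps d/4}$, which is at most $1$ by \eqref{eq:zeta}. The probability that at least $M/2$ of them occur is therefore at most
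\begin{equation*}
2^M\big(e^d(10B\zeta)^{\eps d/4}\big)^{M/2}\le e^{2Md}(10B\zeta)^{\eps Md/8}.
\end{equation*}
By \eqref{eq:zeta}, the product of this bound and \eqref{eq:family} is at most $e^{-Md}$. Summing over $M$ and adding $\PP[\|H\|>B]$ gives at most $3e^{-d}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
Put $q=\lfloor\eps d/2\rfloor$ and $r'=r+q$, so that $|\Omega|\ge(r'+\eps d/2)n$. Let $G$ and $H$ be independent Gaussian operators of sizes $d\times r'$ and $q\times r'$. By Remark~\ref{rem:gauss}(d), it suffices to prove \eqref{eq:fixed} for $u\in\ker H$.

Take $\beta$ from Lemma~\ref{lem:escape}. Take $L$ from Lemma~\ref{lem:inverse}, applied with $\eps/2$ and $\rho=\beta/4$. Choose $\sigma,\theta\in(0,\eps)$ with $\sigma\le\beta/(16L)$ and $B\theta^{1/4}\le\sigma$. Condition on a value of $G$ for which $\|G\|\le B$ and the map $Z$ of Lemma~\ref{lem:inverse} exists. Put $R=I-G^TZ$.

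Let $\XX=\HH^{r'}\oplus\HH^d$, with $\|(w,x)\|_\XX^2=\|w\|^2+\|x\|_{4/3}^2$. By Lemma~\ref{lem:bcl}, it satisfies \eqref{eq:convex}. Define
\begin{equation*}
\Phi(w,x)=2R^Tw+4\sigma N^{1/4}Z^Tx .
\end{equation*}
By \eqref{eq:inverse}, $\E\|Rg_K\|^2\le\rho^2|K|d$, and
\begin{equation*}
\E\|Zg_K\|_4^4=3\sum_\omega\Big(\sum_{k\in K}\|\Pi_kZ^Te_\omega\|^2\Big)^2\le\frac{3|K|^2L^4d^2}{N}.
\end{equation*}
By H\"older's inequality, the left side of \eqref{eq:width} is at most
\begin{equation*}
2\,\E\|Rg_K\|+4\sigma N^{1/4}\,\E\|Zg_K\|_4\le(2\rho+8\sigma L)\sqrt{|K|d}\le\beta\sqrt{|K|d}.
\end{equation*}
So Lemma~\ref{lem:escape} applies to $\Phi$.

Suppose that a unit vector $u$ has $\|(Gu)_{\Omega\setminus E}\|<\sigma$ for some $|E|\le\theta N$, and put $x=(Gu)_\Omega$. Applying H\"older's inequality separately on $E$ and off $E$ gives
\begin{equation*}
\|x\|_{4/3}\le(\theta N)^{1/4}B+N^{1/4}\sigma\le2\sigma N^{1/4}.
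\end{equation*}
Since $Z=A_\Omega Z$, we have $u=R^Tu+Z^Tx=\Phi\big(u/2,\ x/(4\sigma N^{1/4})\big)$, and the argument of $\Phi$ has norm at most $1$. On the event of Lemma~\ref{lem:escape}, no such $u$ lies in $\ker H$. The total failure probability is at most $e^{-2d}+4e^{-d}\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cube}]
Put $Q_0=Q$. We choose $a_1,\ldots,a_s$ in turn, set $Q_t=Q_{t-1}\cap(Q_{t-1}-a_t)$, and maintain
\begin{equation}\label{eq:density}
\frac{|Q_t|}{2n}\ge2^{-7sd2^t}.
\end{equation}
This holds for $t=0$. For $t\le s$, the assumption on $n$ and \eqref{eq:density} imply $|Q_t|\ge2^{3s}\ge6^s$.

At step $t$, forbid every $a$ such that $a$ or $2a$ is a combination of $a_1,\ldots,a_{t-1}$ with coefficients in $\{-2,\ldots,2\}$. At most $3\cdot5^{t-1}\le|Q_{t-1}|/2$ values are forbidden. We have
\begin{equation*}
\sum_{a\in\Z_n}|Q_{t-1}\cap(Q_{t-1}-a)|=|Q_{t-1}|^2,
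\end{equation*}
and the forbidden values contribute at most half of this sum. So some allowed $a_t$ gives $|Q_t|\ge|Q_{t-1}|^2/(2n)$, which preserves \eqref{eq:density}. Any $k_0\in Q_s$ has the first required property. The second follows by considering the last nonzero coefficient of a vanishing combination.
\end{proof}

\end{document}
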